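# Nothing to Skip: The Zero Updates of Coordinate Descent Can Be Unavoidable

Claude

*Autonomous unpublished manuscript*

## Abstract

On sparse problems, most coordinate descent (CD) updates leave the iterate unchanged. StingyCD (Johnson & Guestrin, 2017) saves time by recognizing many of these zero updates in advance. We show that for round-robin CD on the nonnegative Lasso, no method of this kind can guarantee to save any fixed fraction of the work. Our model allows randomization, errors and unlimited memory. It charges one unit for any bounded-length function of a column, and it limits how many columns may be stored in full. In this model, finding the coordinates that CD changes in $T$ epochs over $m$ features takes $(1-\eta)mT$ column accesses, for every fixed $\eta>0$ and sufficiently large $T$ and $m$. This holds even when nearly all updates are zero by an inverse-polynomial margin. On a second family of instances, at accuracy exponentially small in the sparsity, plain CD is within a factor $1+o(1)$ of every solver in the model. Under the Orthogonal Vectors conjecture, we also rule out polynomial speed-ups for reproducing CD with unrestricted access to the data.

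## 1. Introduction

Coordinate descent is a standard method for sparse regression, and it appears to spend most of its time doing nothing. If $s$ of the $m$ weights are in use, an epoch computes $m$ dot products in order to change about $s$ numbers.

Johnson & Guestrin (2017) attack this waste directly. Their StingyCD algorithm skips an update whenever a ball around an earlier residual vector proves that the update is zero. It produces exactly the iterates of CD. Their StingyCD+ algorithm also skips updates that are only likely to be zero. Both are fast in experiments, but the analysis does not bound the number of updates skipped.

One might hope that a better rule would approach the ideal speed-up of $m/s$. Such a rule could use many reference vectors, cached Gram entries, or a hashing index. It could also be allowed to fail occasionally.

In this work, we show that the worst-case speed-up of all such rules tends to 1. The hard instances hide a chain of useful columns among many useless ones, and each link can be recognized only after the previous link has been found. CD finds the links by scanning, and we prove that scanning is asymptotically optimal.

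The signal in such a chain decays geometrically, so a long chain has exponentially small margins. To show that this is not the source of the difficulty, we build a clock and an amplifier out of Lasso columns. They let CD restore the signal exactly, although every update is a descent step on one convex quadratic. The lower bound for reproducing CD then holds with inverse-polynomial margins.

## 2. Skipping updates for nonnegative Lasso

We study the problem for which StingyCD was introduced:

$$\underset{x\in\mathbb R^m,\ x\ge 0}{\text{minimize}}\quad f(x)=\tfrac12\|Ax-b\|^2+\lambda\langle \mathbf 1,x\rangle. \tag{P}$$

### 2.1. Coordinate descent and margins

CD starts at $x=0$ and visits coordinates $1,\dots,m$ in each epoch. With $r=b-Ax$, its update is

$$x_i\leftarrow\Big(x_i+\frac{\langle A_i,r\rangle-\lambda}{\|A_i\|^2}\Big)_+ .$$

This is a *zero update* if $x_i=0$ and $\langle A_i,r\rangle\le\lambda$. Its *margin* is

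$$\frac{\lambda-\langle A_i,r\rangle}{\|A_i\|\,\|b\|},$$

the distance, relative to $\|b\|$, that $r$ must move before the update becomes useful.

Let $\mathcal U_T$ be the set of coordinates that CD changes during its first $T$ epochs. Any algorithm that reproduces CD's iterates determines $\mathcal U_T$.

### 2.2. Counting column accesses

A *column algorithm* knows $b$ and $\lambda$, and it has unlimited memory, computation and randomness. It learns about $A$ through two kinds of *access*, chosen adaptively and in any order:

- A **probe** names a column $i$ and an arbitrary function $F$ with $w$-bit output, and returns $F(A_i)$.
- A **load** returns a column exactly.

Loads must be limited, since $m$ of them reveal the whole problem.

CD needs at most one probe per update, to ask whether the update is zero, and one load per column that it changes. A reference update in StingyCD or StingyCD+ takes $m$ probes when thresholds are stored to $w$ bits. The model likewise covers screening tests, Gram caching, column sketches and hash codes. It covers working set methods whose working sets fit within the load limit, and it charges them nothing for solving subproblems.

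### 2.3. Lower bounds

Our main result concerns algorithms that keep CD's iterates.

**Theorem 2.1 (No fixed fraction can be skipped).** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $T\ge C$, $w\ge1$ and $m\ge2$. Put $K=(Tw\log_2 m)^C$, and assume $m\ge K^2$. There is a distribution over instances of (P), with $m$ columns and at most $K$ rows, such that:*

1. *Every instance has a set of at most $K$ coordinates outside which all updates in the first $T$ epochs are zero updates with margin at least $1/K$.*
2. *A column algorithm that makes at most $(1-\eta)mT$ accesses, including at most $m/T^4$ loads, outputs $\mathcal U_T$ with probability at most $\eta$.*

We prove Theorem 2.1 in Appendix E. For fixed $\eta$, $T$ and $w$, the number of useful updates is polylogarithmic in $m$. Even so, almost all of the $mT$ updates must be paid for.

StingyCD+ and working set methods are free to leave CD's trajectory. Our next theorem applies to them too.

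**Theorem 2.2 (Plain CD can be an optimal solver).** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $s\ge C$, $w\ge1$ and $m\ge2$. Put $K=(sw\log_2m)^C$, and assume $m\ge K^2$. There are $\varepsilon\ge K^{-s}$ and a distribution over instances of (P), with $m$ columns and at most $K$ rows, such that:*

1. *Every instance has a unique solution $x^\star$. It has $s$ nonzero weights, whose columns have a Gram matrix of condition number at most 2.*
2. *After $\lceil(1+\eta)ms/2\rceil$ updates, CD has the support of $x^\star$ and satisfies $f(x)\le f(x^\star)+\varepsilon$.*
3. *A column algorithm that makes at most $(1-\eta)ms/2$ accesses, including at most $m/s^4$ loads, outputs that support or an $\varepsilon$-optimal feasible point with probability at most $\eta$.*

We prove Theorem 2.2 in Appendix B. Our last result removes the access model, at the price of a complexity assumption. The Orthogonal Vectors conjecture (see Williams, 2005) says that for every $\delta>0$ there is a $c$ such that no randomized $O(m^{2-\delta})$-time algorithm decides whether two lists of $m$ vectors in $\{0,1\}^{c\log m}$ contain an orthogonal pair.

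**Theorem 2.3 (Unrestricted algorithms).** *Assume this conjecture, and fix $a\in(0,\frac12]$ and $\delta>0$. No bounded-error algorithm computes $\mathcal U_T$ for $T=\Theta(m^a)$ in time $O((T\cdot\mathrm{NNZ}(A))^{1-\delta})$, even when all inputs are $O(\log m)$-bit rationals.*

We prove Theorem 2.3 in Appendix F.

## 3. Hiding a chain of useful updates

In this section, we hide $H\ge2$ columns among $m\ge H^4$. For an integer $h\ge\log_2m$, set

$$\ell=H^7w,\qquad d=h\ell,\qquad q=dH^3 .$$

### 3.1. Columns and links

For a string $\alpha\in[q]^d$, let $u\in\{0,1\}^{dq}$ be its one-hot encoding, and define

$$\phi(\alpha)=(u\otimes u,\ u),\qquad \psi(\alpha)=(-u\otimes u,\ (h-1)u).$$

If $\alpha$ and $\beta$ agree in $j$ positions, then

$$\langle\phi(\alpha),\phi(\beta)\rangle=j^2+j,\quad \langle\psi(\alpha),\psi(\beta)\rangle=j^2+(h-1)^2j,\quad \langle\phi(\alpha),\psi(\beta)\rangle=j(h-1-j). \tag{1}$$

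All three vanish at $j=0$ and are nonnegative for $j<h$. At $j=h$, the last equals $-h$.

Each index $i\in\{0,\dots,m\}$ carries four strings $\alpha_i,\beta_i,\alpha_i',\beta_i'$. Index $i_0=0$ is the *seed*, and its strings are public. For $i\ge1$, define a *hidden column* with three blocks of rows:

$$A_i=\sigma\big(\phi(\alpha_i)+\psi(\beta_i),\ \phi(\alpha_i'),\ \psi(\beta_i')\big),\qquad \sigma^{-2}=2\|\phi\|^2+2\|\psi\|^2 .$$

Then $\frac12\le\|A_i\|^2\le\frac32$. Put $\theta=h\sigma^2$, so that $\theta\le H^{-7}/4$.

Draw positions $i_1,\dots,i_H\in[m]$ from a law to be chosen later. *Link* $t$ is either the *direct* pair $(\alpha_{i_{t-1}},\beta_{i_t})$ or the *relayed* pair $(\alpha'_{i_{t-1}},\beta'_{i_t})$. The kind of each link is fixed in advance.

If $i_1,\dots,i_t$ are distinct, we *plant* link $t$ by drawing its pair uniformly among pairs with exactly $h$ agreements. Different links use different strings and are drawn independently. All remaining strings are independent and uniform. Columns outside the chain are *decoys*.

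For each history $i_1,\dots,i_{t-1}$, fix an ordering of $[m]$ by nonincreasing conditional probability of being $i_t$. Let $g_t$ be the rank of $i_t$ in this ordering, and let

$$\rho=\max_t\Pr[g_t\le 3m/H^3].$$

Let $\mathcal E$ be the event that all of the following hold:

- The positions are distinct.
- Among the strings of the chain and the seed, only linked pairs have any agreement.
- Each decoy string has fewer than $h$ agreements with each of those strings.

By (1), on $\mathcal E$ the chain columns have unit norm. Two of them have inner product $-\theta$ if a direct link joins them, and are orthogonal otherwise. Every decoy has nonnegative inner product with every chain column.

**Lemma 3.1 (No accidental links).** $\Pr[\mathcal E]\ge1-H\rho-O(1/H)$.

### 3.2. Links must be found one at a time

Number an algorithm's accesses $1,2,\dots$. Let $\tau_0=0$, and let $\tau_t$ be the first access to $i_t$ after $\tau_{t-1}$, or $\infty$ if there is none. Guessing each position in turn takes $\sum_tg_t$ accesses. No algorithm does much better.

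**Lemma 3.2 (Scanning is optimal).** *Suppose an algorithm is given the seed strings and makes at most $Hm$ accesses, including at most $m/H^3$ loads. Then for every $a>0$,*

$$\Pr\Big[\tau_H\le\sum_{t=1}^Hg_t-a\Big]\le \exp\Big(-\frac{a^2}{2Hm^2}\Big)+H\rho+O(H^{-1/2}).$$

We prove Lemmas 3.1 and 3.2 in Appendix A.

### 3.3. CD follows the chain

On $J$ consecutive, directly linked columns, our CD updates will take the form

$$y_j\leftarrow\big(\theta(y_{j-1}+y_{j+1})-\mu\big)_+\quad(1\le j\le J),\qquad \mu=\theta^J/4. \tag{2}$$

The weights start at zero, and $y_{J+1}=0$. The source $y_0$ stays in $[0,1]$ and equals 1 when $y_1$ is first updated. All weights therefore stay in $[0,1]$.

Weight $y_j$ remains zero until its first update after $y_{j-1}$ becomes positive. In any cyclic order, this update precedes the next update of $y_{j-1}$. Hence the first positive value of $y_j$ is

$$v_j=\theta v_{j-1}-\mu\ \ge\ \theta^j-2\mu\ \ge\ 2\mu,\qquad v_0=1. \tag{3}$$

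This value does not depend on the positions of the columns.

## 4. Extending the chain to polynomial margins

By (3), a single chain needs a threshold that is exponentially small in its length. For Theorem 2.1, we cut the chain into pieces of constant length and make CD amplify the signal between pieces.

### 4.1. A clock

We first define *scheduled CD*. It runs on ordered columns $B_i$ that are partitioned into groups. Each group $\Gamma$ has an offset $c_\Gamma$ and is declared *open* or *closed* in each epoch. Weights start at zero, and $\tilde r=-\sum_ix_iB_i$. A visit to $i\in\Gamma$ sets

$$x_i\leftarrow\Big(x_i+\frac{\langle B_i,\tilde r\rangle+c_\Gamma}{\|B_i\|^2}\Big)_+\ \text{ if $\Gamma$ is open},\qquad x_i\leftarrow0\ \text{ if $\Gamma$ is closed}.$$

A *port* for $\Gamma$ is a vector $u_\Gamma$ such that $\langle u_\Gamma,B_i\rangle$ is 1 for $i\in\Gamma$ and 0 otherwise.

**Lemma 4.1 (CD can follow any schedule).** *Suppose every group has a port. Let $M\ge2$ bound $T$, the number of groups, and all $\|u_\Gamma\|$, $\|B_i\|$ and $|c_\Gamma|$. By padding the $B_i$ with $O(T)$ zero rows and placing $O(T)$ new columns before them, one obtains an instance of (P) with $\lambda=1$ and $\|b\|\le M^{O(1)}$ that has the following properties. For $T$ epochs, as long as the scheduled run has $\|x\|_1\le M$:*

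1. *CD and scheduled CD give the original columns identical weights.*
2. *At a visit to an original column $i\in\Gamma$, the quantity $\langle A_i,r\rangle-\lambda$ equals $\langle B_i,\tilde r\rangle+c_\Gamma$ if $\Gamma$ is open, and is at most $-1$ otherwise.*

*The new columns and $b$ depend only on $M$, the ports, the offsets and the schedule.*

We prove Lemma 4.1 in Appendix C.

### 4.2. An amplifier

In one epoch, $k$ columns can carry the residual along a spiral whose length is of order $\sqrt k$ times its radius. Their weights record the steps of the spiral. In the next epoch, we undo these steps one at a time and rotate the accumulated residual between them. The steps then add up in a common direction.

**Lemma 4.2 (Exact amplification in two epochs).** *For every $\Lambda\ge1$ there is an ordered list of $O(\Lambda^2)$ columns, each labeled storage or transfer. Each consists of a vector in $\mathbb R^3$ and an entry $\Omega(\Lambda^{-2})$ in a private row, and has norm $O(\Lambda)$. With zero offsets, the following hold for every $v\ge0$.*

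1. *(Charge.) Suppose these columns have zero weights, and other columns contribute $(v,0,z)$ to $\tilde r$, for any $z$. A pass with only storage columns open gives each storage column weight $v$.*
2. *(Release.) Suppose the other columns' contribution is then removed. A pass with only transfer columns open gives each transfer column weight $v$ and leaves $\tilde r=(0,0,\Lambda v)$ in $\mathbb R^3$.*

We prove Lemma 4.2 in Appendix D.

## 5. Related work

### 5.1. Avoiding updates

Fujiwara et al. (2016) and Ida et al. (2019) also use inexpensive bounds to avoid updates. Safe screening (El Ghaoui et al., 2012) and working sets (Johnson & Guestrin, 2015) remove coordinates for longer periods, and Dhillon et al. (2011) select coordinates by nearest neighbor search. Our results limit the worst-case benefit of these techniques.

### 5.2. Lower bounds

Kacham & Woodruff (2022) reduce set disjointness to the Lasso and obtain a communication bound linear in the number of features. Mai et al. (2023) bound the size of oblivious Lasso sketches, and Chen & de Wolf (2021) prove entry-query bounds. Sun & Ye (2016) show that cyclic CD can converge slowly. These results do not compare CD with the best algorithm on the same instances. We know of no earlier bound showing that its zero updates are necessary.

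### 5.3. Borrowed ideas

Hiding pointers in set intersection instances is due to Assadi et al. (2019), who study streaming passes. Lemma 3.2 instead counts accesses with unlimited memory and obtains the leading constant. Tridiagonal chains are classical in optimization lower bounds (Nesterov, 2004), and tensor embeddings such as (1) are standard in inner product search (Ahle et al., 2016).

Clocks and separated scales have been used to make symmetric networks compute (Orponen, 1996). Rotating a vector through many projections is familiar from work on products of projections (Kopecká & Müller, 2014). Theorem 2.3 follows the use of Orthogonal Vectors for learning problems by Backurs et al. (2017).

## 6. Discussion

An update can be useless to the iterate and still be necessary to the algorithm, because it rules out a place where the next useful coordinate could be. In the column access model, a guaranteed speed-up from skipping therefore needs assumptions beyond sparsity and an inverse-polynomial margin.

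Our instances are synthetic, use round-robin order, and do not conflict with the speed-ups observed for StingyCD. Theorem 2.1 concerns CD's trajectory, and the exponent in its margin grows as $\eta$ shrinks. Theorem 2.2 concerns all solvers in the model, but its $\lambda$ and $\varepsilon$ are exponentially small in $s$. The model also excludes products $Ax$ that involve many unloaded columns. Only the conditional Theorem 2.3 covers those. We leave open whether Theorem 2.1 holds for uniformly random coordinate selection.

## A. Proofs of Lemmas 3.1 and 3.2

Given the earlier positions, any set of at most $3m/H^3$ columns contains $i_t$ with conditional probability at most that of the event $g_t\le3m/H^3$. We use this fact in both proofs.

### A.1. Proof of Lemma 3.1

Since $H\le m/H^3$, the positions collide with probability at most $H\rho$.

Any two strings that do not form a planted pair are independent and uniform. They agree somewhere with probability at most $d/q=H^{-3}$. They agree in at least $h$ positions with probability at most $(d/q)^h\le H^{-2}/m$. A union bound over the $O(H^2)$ pairs in the second condition of $\mathcal E$ and the $O(mH)$ pairs in the third completes the proof. ∎

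### A.2. A single link is hard to detect

We use the following theorem (Kalyanasundaram & Schnitger, 1992; Razborov, 1992). Suppose two parties hold subsets of $[\ell]$ whose intersection has size 0 or 1. Deciding which case holds, with shared randomness and error at most $1/3$, takes $\Omega(\ell)$ bits of communication.

**Claim.** *For a protocol with $c\ge1$ bits, the acceptance probabilities on a planted pair and on an independent uniform pair differ by at most $O(\sqrt{c/\ell})+d/q$.*

*Proof.* Given such subsets, Alice writes 1 at her elements and 2 elsewhere. Bob writes 1 at his elements and 3 elsewhere. Each repeats the resulting string $h$ times. They apply a shared random permutation of the positions, and an independent shared permutation of $[q]$ at each position.

The result is uniform among pairs with zero agreements, or uniform among pairs with exactly $h$ agreements. Suppose the protocol's acceptance probabilities on these two laws differ by $\Delta$. Then $O(\Delta^{-2})$ independent repetitions decide disjointness, so $\Delta=O(\sqrt{c/\ell})$. Finally, the zero-agreement law is within total variation distance $d/q$ of the independent law. ∎

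### A.3. Proof of Lemma 3.2

Call a column *heavy* once it has been loaded, or probed more than $H^4$ times. At most $2m/H^3$ columns become heavy. Let $\mathcal G_t$ be the event that, for every $j\le t$, position $i_j$ differs from all earlier positions and is not heavy at time $\tau_{j-1}$.

With $\nu=a/(Hm^2)$, define

$$\Psi_t=\exp\Big(\nu\Big(\sum_{j\le t}g_j-\tau_t-a\Big)+\frac{(H-t)\nu^2m^2}{2}\Big),\qquad \Phi_t=\begin{cases}\min\{1,\Psi_t\}&\text{on }\mathcal G_t,\\ 1&\text{otherwise.}\end{cases}$$

Then $\Phi_0=\exp(-a^2/(2Hm^2))$, and $\Phi_H=1$ on the event in the lemma. Write $\mathbb E_t$ for expectation when planting is applied only to links $1,\dots,t$. It suffices to prove

$$\mathbb E_{t-1}\Phi_t\le\mathbb E_{t-1}\Phi_{t-1}+\rho, \tag{4}$$

$$\mathbb E_t\Phi_t\le\mathbb E_{t-1}\Phi_t+O(H^{-3/2}). \tag{5}$$

*Proof of (4).* Under $\mathbb E_{t-1}$, the algorithm's entire run is independent of $i_t$ given $i_1,\dots,i_{t-1}$. Condition on the run and these positions. If $\tau_{t-1}=\infty$, then $\Psi_t=\Psi_{t-1}=0$.

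Otherwise, order the columns by their first access after $\tau_{t-1}$, placing unaccessed columns last. Let $\hat g$ be the rank of $i_t$ in this order. Then $\tau_t-\tau_{t-1}\ge\hat g$.

Ordering by probability minimizes expected rank. Thus $g_t-\hat g$ has nonpositive conditional mean, and it lies in $[-m,m]$. By Hoeffding's lemma, the conditional mean of $\Psi_t$ is at most $\Psi_{t-1}$. By Jensen's inequality, the conditional mean of $\min\{1,\Psi_t\}$ is at most $\min\{1,\Psi_{t-1}\}$.

Finally, $\mathcal G_{t-1}\setminus\mathcal G_t$ requires $i_t$ to lie in a set of size at most $3m/H^3$ that is determined by the conditioning. This event has probability at most $\rho$.

*Proof of (5).* For $t=1$, the run before $\tau_1$ does not depend on column $i_1$, so the two expectations are equal.

Let $t\ge2$. Fix $i_1,\dots,i_t$, the algorithm's coins, and all strings outside link $t$. These have the same law in both experiments. We may assume the positions are distinct, since otherwise $\Phi_t=1$. Give Alice the link's string in column $i_{t-1}$, and give Bob its string in column $i_t$.

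They simulate the algorithm together until just before access $\tau_{t-1}$, or until it halts. Each announces the answers to probes of their own column.

If either column is about to become heavy during this period, they stop, because $\mathcal G_t$ fails and $\Phi_t=1$. For $i_t$, this is immediate. Column $i_{t-1}$ is not accessed strictly between $\tau_{t-2}$ and $\tau_{t-1}$, so it would already be heavy at time $\tau_{t-2}$.

Otherwise, Alice continues alone until the algorithm names $i_t$ or halts. She needs nothing from Bob to do so. She now knows $\Phi_t$ and accepts with that probability.

This protocol uses at most $2H^4w+1$ bits. Since $\ell=H^7w$, the claim gives (5). ∎

## B. Proof of Theorem 2.2

Use §3 with $H=J=s$, $h=\lceil\log_2m\rceil$, direct links only, and independent uniform positions. Set

$$b=-\sigma(\phi(\alpha_0),0,0),\qquad\lambda=\theta^s/4,\qquad\varepsilon=\lambda^2/100.$$

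The stated bounds on the number of rows and on $\varepsilon$ hold for large $C$.

Rank the candidates for $i_t$ cyclically, starting after $i_{t-1}$. The $g_t$ are then independent and uniform on $[m]$, and $\rho\le3/s^3$. Put $c_j=g_1+\dots+c_j$ and $\Delta=s^{2/3}$. By Lemma 3.1 and Hoeffding's inequality, with probability $1-o(1)$ as $s\to\infty$,

$$\mathcal E\text{ holds, and }\ |2c_j/m-j|\le\Delta\ \text{ for all }j. \tag{6}$$

Our distribution is the conditional law given (6).

**The solution.** Decoys have nonpositive inner product with $b$ and nonnegative inner product with chain columns, so CD never changes them. The chain weights $y_j=x_{i_j}$ obey (2) with $y_0=1$ and $\mu=\lambda$. Weight $y_j$ first becomes positive at iteration $c_j$.

The updates (2) are monotone, so the weights increase to a fixed point with $y^\star_j\ge v_j\ge2\lambda$. Extend this point by zeros to $x^\star$. The gradient of $f$ at $x^\star$ vanishes on the chain and is at least $\lambda$ on decoys. Hence every feasible $x$ satisfies

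$$f(x)-f(x^\star)\ge\tfrac12\|A(x-x^\star)\|^2+\lambda\sum_{\text{decoys }i}x_i, \tag{7}$$

with equality if $x$ is supported on the chain. The chain's Gram matrix has its spectrum in $[1-2\theta,1+2\theta]$. This proves part 1.

**Convergence of CD.** Assign to an update of $y_j$ at iteration $c$ the *level* $j+2(c-c_j)/m$. By (6), this is within $\Delta$ of $2c/m$. Regard the initial zeros as updates at iterations in $(-m,0]$, which have level at most $\Delta$.

When $y_j$ is updated at iteration $c$, its chain neighbors were last updated at iterations $c-g_j$ and $c-m+g_{j+1}$. Both of these updates have level exactly one less. By induction using (2), an update of level $k$ leaves

$$|y_j-y_j^\star|\le(2\theta)^{k-\Delta}.$$

After $\lceil(1+\eta)ms/2\rceil\ge c_s$ iterations, the support is correct. Every error is then at most $(2\theta)^{(1+\eta)s-2-2\Delta}$, which is at most $\theta^{(1+\eta/4)s}$ for large $s$. So $f(x)-f(x^\star)\le s\theta^{(2+\eta/2)s}\le\varepsilon$. This proves part 2.

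**The lower bound.** Let $x$ be feasible and $\varepsilon$-optimal. By (7), its decoy weights sum to at most $\lambda/100$, and $\|A(x-x^\star)\|\le0.15\lambda$. Its chain weights are therefore within $0.17\lambda/\sqrt{1-2\theta}<\lambda/4$ of $y^\star$. So $\{i:x_i>\lambda\}$ is the support of $x^\star$, and it suffices to consider algorithms that output a set of size $s$.

Append to such an algorithm $s$ passes of probes over its output. If the output is correct and (6) holds, then

$$\tau_s\le(1-\eta)ms/2+s^2\le c_s-\eta ms/4 .$$

By Lemma 3.2, this has probability at most $e^{-\eta^2s/32}+O(s^{-1/2})$. Dividing by the probability of (6) proves part 3. ∎

## C. Proof of Lemma 4.1

Let $U_e$ be the sum of the ports of the groups closed in epoch $e$, so that $\|U_e\|\le M^2$. Let $1/\xi$ be the least integer that is at least $C_0M^4$, where $C_0$ is a large absolute constant.

Take new orthonormal directions $p$, $p'$, $p_j$ for $0\le j\le T+1$, and $p'_e$ for $1\le e\le T$. The new columns are listed below in order. A column's *offset* is its inner product with $b$, minus $\lambda$.

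| Column | Offset | Weight written as |
|---|---|---|
| $p$ | $\xi^{-5}$ | $\xi^{-5}X'$ |
| $-p+\xi p'$ | $0$ | $\xi^{-5}X$ |
| $p_j-\xi p'$ | $-j\xi^{-3}$ | $\xi^{-3}Y_j$ |
| $p_e'-\xi(p_{e-1}-2p_e+p_{e+1})+\xi U_e$ | $-\xi^{-2}/2$ | $\xi^{-2}Z_e$ |

On the original rows, set $b=\sum_\Gamma(c_\Gamma+1)u_\Gamma$. This gives each original column its offset $c_\Gamma$. Each new column introduces one new direction, with coefficient $1$ or $\xi$. The listed offsets therefore determine the rest of $b$ by substitution, and $\|b\|\le M^{O(1)}$.

Suppose the scaled weights are at most $2M$ and the original weights sum to at most $M$. Expanding the CD updates gives

$$\begin{aligned}X'&\leftarrow1+X, & X&\leftarrow X'\pm\zeta,\\ Y_j&\leftarrow(X-j\pm\zeta)_+, & Z_e&\leftarrow\big(Y_{e-1}-2Y_e+Y_{e+1}-\tfrac12\pm\zeta\big)_+.\end{aligned}$$

Here $\pm\zeta$ denotes a term of magnitude at most $\zeta=O(\xi^2M^6)$. Indeed, the omitted terms come from later layers, from the same layer, or from squared column norms differing from 1. After scaling, each carries a factor $\xi^2$. Each update has $O(M)$ such terms, with remaining coefficients $O(M^4)$ multiplying quantities of size $O(M)$. The original weights enter only through one sum, which is at most $M$.

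For large $C_0$, we have $(4T+5)\zeta\le\frac14$. By induction, after the new columns are updated in epoch $t$,

$$|X-t|\le t\zeta,\qquad|Y_j-(t-j)_+|\le(t+1)\zeta .$$

The second difference of $j\mapsto(t-j)_+$ at $e$ is 1 if $e=t$ and 0 otherwise. Hence $Z_t\in[\frac14,\frac34]$, and $Z_e=0$ exactly for $e\ne t$. In particular, the assumed bound on the scaled weights persists.

In epoch $t$, the new columns therefore contribute exactly zero to $\langle A_i,r\rangle$ for an open original column $i$. For a closed column, they contribute at most $-1/(4\xi)$, so

$$x_i\|A_i\|^2+\langle A_i,r\rangle-\lambda\le M+M^3-\frac1{4\xi}\le-1.$$

The update thus sets $x_i=0$. Both statements follow by induction over updates. ∎

## D. Proof of Lemma 4.2

**Moves.** A *move* $z\to z'$ is a pair of vectors in $\mathbb R^3$ with $\langle z-z',z'\rangle>0$. Its column has part $z-z'$ in $\mathbb R^3$ and private entry $\sqrt{\langle z-z',z'\rangle}$. The squared norm of this column is $\langle z-z',z\rangle\le\|z\|^2$.

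Suppose the column has weight zero and is updated when the residual in $\mathbb R^3$ is $vz$. It then receives weight exactly $v$, and that residual becomes $vz'$.

If $0<\|z'\|\le\|z\|/27$, then three moves lead from $z$ to $z'$. Let each turn by at most $60^\circ$ and shrink the norm by a factor of at least 3. Their squared private entries are at least $\|z'\|^2/2$.

**The spiral.** Identify the first two axes with $\mathbb C$, and set

$$\kappa=\lceil162\Lambda\rceil,\qquad k=\kappa^2,\qquad\omega=1-2/\kappa^2+\mathrm i/\kappa .$$

Then $|\omega|^2=1-3/\kappa^2+4/\kappa^4$, which gives

$$\operatorname{Re}\omega-|\omega|^2\ge\frac1{2\kappa^2},\qquad\frac16\le|\omega|^k\le\frac12,\qquad\frac1\kappa\le|1-\omega|\le\frac2\kappa .$$

In particular, $z\to\omega z$ is a move for every nonzero $z\in\mathbb C$. The amplifier consists of the following moves, in order:

1. Three transfer moves from $\omega^k-1$ to $1-\omega$.
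2. For $j=1,\dots,k$, the storage move $\omega^{j-1}\to\omega^j$, followed by the transfer move $z_j\to\omega z_j$, where $z_j=(j+1)(1-\omega)\omega^{j-1}$.
3. Three transfer moves from $\omega z_k$ to $(0,0,\Lambda)$.

Step 1 is possible because $|\omega^k-1|\ge\frac12$ and $|1-\omega|\le\frac1{81}$. Step 3 is possible because $|\omega z_k|\ge\kappa/6\ge27\Lambda$. All endpoints have norm between $\Omega(1/\kappa)$ and $O(\kappa)$, which gives the stated size bounds.

**Charge.** Storage columns vanish on the third axis. They carry the planar residual through $v,v\omega,\dots,v\omega^k$, and each receives weight $v$.

**Release.** Once the input is removed, the residual is $v(\omega^k-1)$. Step 1 takes it to $v(1-\omega)$. Inductively, it equals $vj(1-\omega)\omega^{j-1}$ just before storage column $j$ is visited. Setting that column's weight to zero adds $v(1-\omega)\omega^{j-1}$, which gives $vz_j$. The next transfer move gives $v\omega z_j$ and continues the induction. Step 3 ends at $(0,0,\Lambda v)$. ∎

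## E. Proof of Theorem 2.1

Set

$$L=\lceil6/\eta\rceil,\quad J=L(L+1),\quad R=\lfloor T/(L+1)\rfloor,\quad H=RJ,\quad h=\lceil\log_2m\rceil .$$

For large $T$, we have $2T\le H\le LT$. Take $\mu$ and $v_J$ from (2) and (3), and let $\Lambda=1/v_J$.

We use $m_0$ auxiliary columns, including the clock, followed by $m'=m-m_0$ hidden columns from §3. The number $m_0$ will not depend on $m'$.

**Positions.** Divide time into $R$ *phases*. Each has $L$ *search* epochs followed by one *charge* epoch. Let $W=\lfloor m'/L\rfloor$.

Independently for each search epoch, draw $L+1$ consecutive chain positions. The first is uniform in $[W]$. The others form a uniform $L$-subset of $\{W+1,\dots,m'\}$, listed in increasing order. Each phase thus has $J$ links. Its first link is relayed, and the rest are direct.

**The scheduled system.** The columns come in the following order.

- The *seed column* is $(0,0,\sigma\phi(\alpha_0'))$ with a private entry 1. Its offset is its squared norm, and it is open only in epoch 1.
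- For each coordinate $n$ of $\phi$, there is one amplifier with gain $\Lambda$. Its three axes are the negative of row $n$ of block 2, a new row, and the negative of row $n$ of block 3. Its storage columns are open in charge epochs. Its transfer columns are open in the first epoch of every phase after the first.
- The hidden columns form one group with offset $-\mu$. This group is open in search epochs.

Columns are closed at all other times. The seed column and each amplifier column form singleton groups, whose ports are multiples of their private directions. The port of the hidden group equals $1/(\sigma hd)$ on the last $dq$ rows of block 1, and is zero elsewhere.

**The trajectory.** Assume $\mathcal E$. We claim that the following holds when a phase first reaches the hidden columns. All hidden weights are zero, $\tilde r$ vanishes on blocks 1 and 2, and on block 3 it equals

$$-\sigma\sum_i\pi_i\,\phi(\alpha_i'),\qquad\pi_i\ge0. \tag{8}$$

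The sum runs over the previous phase's chain columns, and the last of them has $\pi_i=1$. In the first phase, the sum has the single term $i=0$, which the seed column supplies.

Suppose the claim holds for a phase. By (1), the vector (8) has inner product $\theta$ with this phase's first column. It has inner product zero with all other chain columns, and at most zero with decoys. It disappears in the second search epoch, when the columns supplying it are closed.

Thus this phase's weights obey (2), and all other hidden weights stay zero. Decoys have $\langle B_i,\tilde r\rangle\le0$ at every open visit.

The positions assigned to one search epoch increase, and the first position of the next epoch is smaller than the last of them. So each search epoch activates exactly its own $L+1$ columns. By (3), the phase's last column has weight $v_J$ when the charge epoch begins.

In the charge epoch, amplifier $n$ starts from zero weights and stores $\sigma\sum_ix_i\phi(\alpha_i')_n\ge0$. The hidden columns are then reset to zero. In the next epoch, Lemma 4.2 produces (8) with $\pi_i=\Lambda x_i$. Since $\Lambda v_J=1$, the claim holds for the next phase.

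**Sizes and margins.** We have $\Lambda\le2\theta^{-J}$, and $J$ depends only on $\eta$. Decoy weights are always zero. Therefore, on $\mathcal E$, the hypotheses of Lemma 4.1 hold throughout the $T$ epochs with a single value $M=(Tw\log_2 m)^{O(J)}$.

Apply that lemma, and condition the resulting instance on $\mathcal E$. Every decoy update is a zero update with margin at least $\mu/(2\|b\|)$. For large $C$, the reciprocal of this margin, the number of rows, and $m_0+H$ are all at most $K$. This proves part 1. It also gives $m'\ge m-\sqrt m$.

**The lower bound.** The auxiliary columns and $b$ depend only on the parameters and the seed strings, so we may give them to the algorithm for free. We now compute probabilities before conditioning on $\mathcal E$.

Given its predecessors, each position has a nonincreasing probability mass function on its range. We may therefore rank candidates from left to right. The first rank in a search epoch is uniform on $[W]$. The other $L$ ranks are the successive gaps of a uniform $L$-subset of $[m'-W]$, and each has the law of that subset's minimum. Hence $\rho=O(L/H^3)$.

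The ranks in one search epoch sum to a number in $[0,m']$ whose mean is at least

$$(m'-W)\frac{L}{L+1}\ge\Big(1-\frac2L\Big)m'.$$

There are $RL\ge(1-1/L)T-L$ independent search epochs, and $3/L\le\eta/2$. By Hoeffding's inequality,

$$\sum_tg_t\ge(1-2\eta/3)mT \tag{9}$$

with probability $1-o(1)$ as $T\to\infty$.

On $\mathcal E$, the hidden columns in $\mathcal U_T$ are exactly the $H$ chain columns. If the algorithm's output contains exactly $H$ hidden columns, append $H$ passes of probes over them. For large $C$, the extended algorithm meets the budgets of Lemma 3.2 with $m'$ columns. If its output is correct, and $\mathcal E$ and (9) hold, then

$$\tau_H\le(1-\eta)mT+H^2\le\sum_tg_t-\eta mT/4 .$$

By Lemma 3.2, this has probability at most $e^{-\eta^2T/(32L)}+o(1)$. Since $\Pr[\mathcal E]=1-o(1)$, the conditional success probability is at most $\eta$ for large $C$. ∎

## F. Proof of Theorem 2.3

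Split the first list of an Orthogonal Vectors instance into batches of $T=\lceil m^a\rceil$ vectors, repeating vectors to fill the last batch. For a batch $y_1,\dots,y_T$ and the second list $z_1,\dots,z_m$, form the following scheduled system.

- Query column $e$ is $(y_e,0)$ with a private entry 1. Its offset is its squared norm, and it is open only in epoch $e$. These columns come first, in order.
- The columns $(z_i,1)$ form one group with offset $\frac12$, which is always open.

The private rows and the row of ones supply the ports.

Until a column $(z_i,1)$ changes, the only nonzero weight at its visit in epoch $e$ is that of query $e$, and this weight equals 1. Its update is therefore useful exactly when $\frac12-\langle y_e,z_i\rangle>0$.

By Lemma 4.1, we obtain an instance of (P) in which $\mathcal U_T$ contains some column $(z_i,1)$ if and only if some $y_e$ is orthogonal to some $z_i$. The instance has $m+O(T)$ columns and $O(m\log m+T^2)=O(m\log m)$ nonzero entries. Its numbers are $O(\log m)$-bit rationals, and it can be built in nearly linear time.

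Run the supposed algorithm $O(\log m)$ times on each of the $O(m/T)$ instances, and take majority votes. Up to logarithmic factors, the total time is

$$\frac mT\Big(m+(mT)^{1-\delta}\Big)\le m^{2-a}+m^{2-\delta}.$$

The saving in the exponent does not depend on the dimension constant $c$, which contradicts the conjecture. ∎
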